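# A short proof of the ERM-Lasso classification rate for multivariate Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Dion-Blanc, Lacoste and Sansonnet (2024) classify paths of a sparse $M$-dimensional Hawkes process by selecting interactions with a Lasso and then refitting them with an $L_2$-risk. They prove that the Lasso finds the true support, and deduce an excess risk of order $\sqrt{(M+s^*)\log(nM)/n}$, where $s^*$ is the sparsity and $n$ the sample size. We give a short and elementary proof of both results, for the same algorithm and tuning parameter. It uses no Bernstein inequality and no primal-dual witness. From point process theory it needs only the definition of the intensity and the likelihood formula. For $K$ classes and large $n$, the resulting bound is $17\sqrt{K(M+s^*)\log(n)/n}$.

**Keywords** Hawkes process · Supervised classification · Lasso · Support recovery · Empirical risk minimization

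## 1 Introduction

Suppose that labeled event sequences are recorded independently on a fixed window $[0,T]$, and that each class is a multivariate Hawkes process (Hawkes, 1971) with its own baselines and interaction matrix. A class has $M+M^2$ parameters, possibly far more than the number of paths. The `ERMLR` algorithm of Denis et al. (2024) first selects the nonzero interactions and then refits only those. Their main theorem says that its excess risk is governed by the number of nonzero parameters. This paper gives a simpler proof of that theorem, including the support recovery theorem on which it rests.

**Related works.** Lasso estimators for Hawkes processes were analyzed by Hansen et al. (2015) and Bacry et al. (2020) through Bernstein inequalities for martingales with an observable variance term. Denis et al. (2024) combine the inequality of Bacry et al. with the primal-dual witness method of Wainwright (2009), and then extend the risk analysis of Denis et al. (2022) to several dimensions. We know of no other proof of their theorems. The algorithm is implemented in Lacoste (2025). The recent recovery results of Baars et al. (2026) and Linkerhägner et al. (2026) concern a growing observation window.

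Our tools are classical. The moment inequality for compensators goes back to Garsia (1973); see also Lenglart et al. (1980). The one for independent sums is a form of the Marcinkiewicz–Zygmund inequality. Mathur et al. (2026) also exploit independence between trajectories for support recovery, in a different count model. Our deterministic Lasso lemma is a version of results of Tropp (2006) and Wainwright (2009), and its proof by comparison of objective values is close in spirit to Tropp's. From Denis et al. we keep the idea of discretizing the parameters and comparing the excess risk with twice its empirical version. That device is older; see Barron (1991) and van der Vaart et al. (2006).

**Main contributions.** Each of the three long parts of the original proof is replaced by a short direct argument.

- *The noise.* We treat the Lasso noise as a sum over independent paths and compute one moment. This removes the matrix martingale inequality of Bacry et al., which is the deepest input of the original proof, along with the control of its random variance, range and iterated-logarithm terms.
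- *The support.* We show that projecting onto the true support strictly lowers the Lasso objective. Existence, uniqueness and the absence of false positives follow together, and no dual vector is constructed.
- *The risk.* We round the parameters and bound the effect path by path, in place of the continuity estimate based on the Doob decomposition and fourth moments of log-intensity ratios. One reweighting inequality handles both the rounding and the estimated class weights. The inequality $e^{-x}\le 1-x+x^2$ then replaces Bernstein's inequality and the integration of tails. No intermediate oracle and no lower bound on the estimated weights are needed.

**Outline of the paper.** Sections 2 and 3 recall the model and the algorithm. Section 4 states the theorems and compares them with the original statements, and Section 5 is a brief discussion. The complete proof is in Appendices A to C. Appendix D gives an example concerning the assumptions and is not used in the proof.

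**Notations.** We write $[L]=\{1,\dots,L\}$, $e_k$ for the $k$-th basis vector and $A'$ for the transpose. For a matrix, $\|A\|_F$ is the Frobenius norm and $\|A\|_\infty$ is the largest $\ell_1$-norm of a row. Parameters $\theta$ are normed as vectors. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$.

## 2 General framework

### 2.1 Definitions and notation

An observation is a pair $(\mathcal T,Y)$. The label $Y\in[K]$ has law $p^*$, and $\mathcal T$ is the path on $[0,T]$ of a counting process $(N_1,\dots,N_M)$ without common jumps. Given a known kernel $h\ge0$, set
$$H_0(t)=1,\qquad H_l(t)=\int_{[0,t)}h(t-s)\,dN_l(s)\quad(l\in[M]),\qquad H=(H_0,\dots,H_M)'.$$
A parameter $\theta=(\mu,A)$ has rows $\theta_j=(\mu_j,a_{j,1},\dots,a_{j,M})'$, indexed by $\{0,\dots,M\}$. It defines $\lambda_{j,\theta}(t)=\theta_j'H(t)$.

Class $k$ has a nonnegative parameter $\theta_k^*=(\mu_k^*,A_k^*)$, and $S_k^*$ denotes the support of $A_k^*$. Given $Y$, the intensity of $N_j$ is $\lambda_j^*=\lambda_{j,\theta_Y^*}$. By definition (Brémaud, 1981, Chapter II), this means that
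$$\mathbb E\int_0^T\phi\,dN_j=\mathbb E\int_0^T\phi\,\lambda_j^*\,dt\tag{1}$$
for every $\phi\ge0$ that is predictable with respect to the history of the process enlarged by $Y$.

The risk of a classifier $g$ is $\mathcal R(g)=\mathbb P(g(\mathcal T)\ne Y)$.

### 2.2 Assumptions

The standing assumptions of Denis et al. (2024) are in force throughout.

**Assumption 1.** $\min_k p_k^*>p_0>0$.

**Assumption 2.** $0<\mu_0\le\mu_{k,j}^*\le\mu_1$ and $\|A_k^*\|_F<C_A$ for all $k,j$.

**Assumption 3.** The kernel $h$ is a bounded probability density on $\mathbb R_+$, and each $A_k^*$ has spectral radius less than one.

**Assumption 4.** $\max_j\mathbb E\,e^{\alpha N_j(T)}\le C_0$ for some $\alpha,C_0>0$.

**Assumption 5.** $\max_k|S_k^*|\le s^*$.

The dimension and the parameters may vary with $n$. Denis et al. take $M/n\to0$, and we only need $M\le n$. Below, $C$ and $n_0$ denote constants that may grow from line to line. They depend on $K$, $T$, $\|h\|_\infty$ and the constants in the assumptions, but never on $n$, $M$ or $s^*$.

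### 2.3 Bayes rule

Let
$$F_\theta(\mathcal T)=\sum_{j=1}^M\Big(\int_0^T\log\lambda_{j,\theta}\,dN_j-\int_0^T\lambda_{j,\theta}\,dt\Big).$$
The likelihood formula for point processes (Daley and Vere-Jones, 2003, Section 7.3) says that, given $Y=k$, the path has density $\exp(MT+F_{\theta_k^*})$ with respect to $M$ independent Poisson processes of rate one. By Bayes' formula,
$$\pi_k^*(\mathcal T):=\mathbb P(Y=k\mid\mathcal T)\ \propto\ p_k^*\exp F_{\theta_k^*}(\mathcal T),\tag{2}$$
where $\propto$ means equality after normalizing the sum over $k$ to one. The risk is minimized by $g^*\in\arg\max_k\pi_k^*$.

## 3 Classification algorithm

The algorithm uses two independent samples, each made of $n$ independent copies of $(\mathcal T,Y)$. The first serves only to compute the empirical class frequencies $\widehat p$. The second, denoted $(\mathcal T^{(i)},Y^{(i)})_{i\le n}$, is used in both steps below. It contains $n_k$ paths of class $k$.

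### 3.1 Estimation of the active sets

Let $\kappa=\log^4(nM^2)/\sqrt n$. The Lasso estimator $\widehat\theta_k$ minimizes
$$\frac1{n_kT}\sum_{i:Y^{(i)}=k}\sum_{j=1}^M\Big(\int_0^T(\lambda_{j,\theta}^{(i)})^2dt-2\int_0^T\lambda_{j,\theta}^{(i)}\,dN_j^{(i)}\Big)+\kappa\sum_{j,l\in[M]}|a_{j,l}|\tag{3}$$
over $\theta\in\mathbb R^{M(M+1)}$. We put $\widehat\theta_k=0$ if $n_k=0$ or if there is no minimizer. The support of its interaction matrix is $\widehat S_k$.

### 3.2 Refitting step

Let $\widehat\Theta$ be the set of nonnegative $\theta=(\mu_k,A_k)_{k\in[K]}$ such that, for every $k$,
$$\mu_k\in[1/n,\log n]^M,\qquad\|A_k\|_F\le\log n,\qquad\operatorname{supp}A_k=\widehat S_k.$$
Define the probability vector $\pi_\theta(\mathcal T)$ by $\pi_{\theta,k}\propto\widehat p_k\exp F_{\theta_k}$. The empirical $L_2$-risk of the scores $2\pi_{\theta,k}-1$ against the labels $2\cdot\mathbf 1_{\{Y=k\}}-1$ is
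$$\widehat{\mathcal R}_2(\theta)=\frac4n\sum_{i=1}^n\big\|\pi_\theta(\mathcal T^{(i)})-e_{Y^{(i)}}\big\|_2^2.$$
Let $\widehat\theta^{\rm R}$ be a measurable minimizer over $\widehat\Theta$. Since this set need not be closed, we also accept any point whose value is within $1/n$ of the infimum. The `ERMLR` classifier is $\widehat g\in\arg\max_k\pi_{\widehat\theta^{\rm R},k}$.

## 4 Theoretical results

### 4.1 Support recovery

**Notations.** Fix a class $k$ and write $\theta^*,\widehat\theta$ for $\theta_k^*,\widehat\theta_k$. Let $J_j$ be the support of the row $\theta_j^*$, which always contains $0$, and let $d=\max_j|J_j|$. When $n_k\ge1$, define the Gram matrix and the noise vectors
$$G=\frac1{n_kT}\sum_{i:Y^{(i)}=k}\int_0^TH^{(i)}(H^{(i)})'\,dt,\qquad\xi_j=\frac1{n_kT}\sum_{i:Y^{(i)}=k}\int_0^TH^{(i)}\big(dN_j^{(i)}-\lambda_{j,\theta^*}^{(i)}\,dt\big).$$

**Assumptions.** Fix $\gamma\in(0,1]$, $\Lambda_0>0$ and $C_1\ge0$. The first two conditions are required on $\{n_k\ge1\}$, outside an event of probability at most $C_1/n$.

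**Assumption 6 (Mutual incoherence, MI).** $\|G_{J_j^c,J_j}G_{J_j,J_j}^{-1}\|_\infty\le1-\gamma$ for all $j$.

**Assumption 7 (Minimum eigenvalue, ME).** The eigenvalues of every $G_{J_j,J_j}$ are at least $\Lambda_0$.

**Assumption 8 (Minimum signal, MS).** Every nonzero entry of $A_k^*$ exceeds $r_n:=\sqrt d\,\kappa/\Lambda_0$.

**Theorem 1.** *Under (MI), (ME) and (MS), there is an event of probability at least $1-C/n$ on which $n_k\ge1$, the criterion (3) has a unique minimizer $\widehat\theta$, and*

*(i) $\operatorname{supp}\widehat\theta=\operatorname{supp}\theta^*$;*

*(ii) $\|\widehat\theta-\theta^*\|_\infty\le r_n=\dfrac{\sqrt d\,\log^4(nM^2)}{\Lambda_0\sqrt n}$.*

This is Theorem 1 of Denis et al. (2024), with two adjustments.

First, they require (MI) and (ME) almost surely, which is the case $C_1=0$. With positive probability all observed paths are empty, and then $G_{J_j,J_j}$ is singular unless $J_j=\{0\}$. So $C_1=0$ forces $A_k^*=0$. We allow $C_1>0$ so that the theorem covers processes with interactions.

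Second, they print $\Lambda_0$ where we have $1/\Lambda_0$, in (MS) and in (ii). In their proof, as in ours, this factor bounds the norm of an inverse Gram matrix, so $1/\Lambda_0$ is the correct value. Appendix D shows that the printed factor can fail when interactions are present.

The statement exactly as printed is covered too. There $A_k^*=0$, so (MS) is void and the only errors are $\widehat\mu_j-\mu_j^*=\xi_{j,0}$. By Lemma B.1 these are at most $\Lambda_0\kappa$ for $n\ge n_0$.

### 4.2 Rate of convergence of the `ERMLR` classifier

Let $\mathcal E$ be the event that $\widehat S_k=S_k^*$ for all $k$.

**Theorem 2.** *Under Assumptions 1 to 5, for $n\ge n_0$,*
$$\mathbb E\big[\mathcal R(\widehat g)-\mathcal R(g^*)\big]\le17\sqrt{\frac{K(M+s^*)\log n}{n}}+\mathbb P(\mathcal E^c).$$
*If every class satisfies (MI), (ME) and (MS), the bound holds without the last term.*

The second assertion gives the main theorem of Denis et al. (2024, Theorem 2), with $\log n$ in place of $\log(nM)$ and with a constant that depends only on $K$. Their statement does not repeat (MI), (ME) and (MS), but their proof uses them through Theorem 1. Appendix D shows that these conditions cannot simply be omitted.

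## 5 Discussion

The proof is short because the horizon is fixed. The paths are independent, and the dependence within a path is controlled by products of two event counts. In particular, the spectral radius condition is never used once Assumption 4 is granted.

Our intermediate noise bound has the logarithmic exponent $7/2$, where the original lemma states $3$. This affects only the constants $C$ and $n_0$, since the exponent in $\kappa$ is $4$. As in the original work, the theorems concern minimizers of the two criteria and do not address the numerical optimization.

## Appendix A. Technical results

Put $N_0\equiv0$ and $V_{j,l}=(1+\|h\|_\infty N_l(T))(T+N_j(T))$.

**Lemma A.1.** *We have $\int_0^TH_l\,(dN_j+dt)\le V_{j,l}$, and $\|V_{j,l}\|_{L^q}\le Cq^2$ for every integer $q\ge1$.*

*Proof.* The first claim follows from $H_l\le1+\|h\|_\infty N_l(T)$. Assumption 4 gives $\mathbb EN_j(T)^q\le C_0\,q!/\alpha^q$, hence $\|N_j(T)\|_{L^q}\le Cq$. The Cauchy–Schwarz inequality gives the second claim. ∎

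**Lemma A.2.** *Let $u,v$ be probability vectors with $v_k\propto w_ku_k$, where $w_k\ge0$. Then $\|v-u\|_1\le2\sum_ku_k|w_k-1|$.*

*Proof.* With $z_k=w_ku_k$, we have $\|v-z\|_1=|1-\sum_kz_k|\le\|z-u\|_1$. Apply the triangle inequality. ∎

## Appendix B. Proofs for support recovery

### B.1 A moment lemma

**Lemma B.1.** *For $n\ge3$, with probability at least $1-C/n$,*
$$n_k\ge np_0/2\qquad\text{and}\qquad\max_j\|\xi_j\|_\infty\le C\,\frac{\log^{7/2}(nM^2)}{\sqrt n}\le\frac{C\kappa}{\sqrt{\log n}}.$$

*Proof.* Fix $j,l$, and let $q$ be the smallest even integer with $q\ge\log(nM^2)$.

**First step: one path.** Set
$$B(t)=\mathbf 1_{\{Y=k\}}\int_0^tH_l\,dN_j,\qquad\widetilde B(t)=\mathbf 1_{\{Y=k\}}\int_0^tH_l\lambda_j^*\,ds,\qquad W=B(T)-\widetilde B(T).$$
These variables are bounded by polynomials in the counts, so all their moments are finite. By (1), $\mathbb EW=0$. Since $\widetilde B$ is continuous, adapted and nondecreasing, (1) also gives
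$$\mathbb E\widetilde B(T)^q=q\,\mathbb E\int_0^T\widetilde B^{q-1}d\widetilde B=q\,\mathbb E\int_0^T\widetilde B^{q-1}dB\le q\,\mathbb E\big[\widetilde B(T)^{q-1}B(T)\big].$$
Hölder's inequality yields $\|\widetilde B(T)\|_{L^q}\le q\|B(T)\|_{L^q}$. As $B(T)\le V_{j,l}$, Lemma A.1 gives $\|W\|_{L^q}\le Cq^3$.

**Second step: the sum.** We have $n_kT\xi_{j,l}=\sum_{i=1}^nW_i$, where the $W_i$ are independent copies of $W$. Subtract a further independent copy from each $W_i$ to obtain symmetric variables $U_i$.

In the expansion of $\mathbb E(\sum_iU_i)^q$, a term vanishes unless its $q$ indices can be split into equal pairs. There are at most $(q-1)!!\,n^{q/2}\le(qn)^{q/2}$ such terms, and each is at most $\mathbb EU_1^q$ by Hölder's inequality. Using Jensen's inequality first, we get
$$\Big\|\sum_iW_i\Big\|_{L^q}\le\Big\|\sum_iU_i\Big\|_{L^q}\le2\sqrt{qn}\,\|W\|_{L^q}\le Cq^{7/2}\sqrt n.$$
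By Markov's inequality, $|\sum_iW_i|$ exceeds $e$ times this bound with probability at most $e^{-q}\le1/(nM^2)$. Take a union bound over the $M(M+1)$ pairs $(j,l)$. Finally, Chebyshev's inequality gives $\mathbb P(n_k<np_0/2)\le4/(np_0)$. ∎

### B.2 A projection lemma

**Lemma B.2.** *Let $G$ be a positive semidefinite matrix indexed by $\{0,\dots,M\}$, and let $b^*$ be supported in a set $J\ni0$. Suppose that*
$$G_{J,J}\succeq\Lambda_0I,\qquad\|G_{J^c,J}G_{J,J}^{-1}\|_\infty\le1-\gamma,\qquad\|\xi\|_\infty\le\gamma\kappa/4.$$
*Then the function*
$$Q(b)=(b-b^*)'G(b-b^*)-2\xi'b+\kappa\sum_{l\ge1}|b_l|$$
*has a unique minimizer $\widehat b$. It is supported in $J$, and $\|\widehat b-b^*\|_2\le\sqrt{|J|}\,\kappa/\Lambda_0$.*

*Proof.* Given $b$, let $t=\|b_{J^c}\|_1$ and define
$$\widetilde b_J=b_J+G_{J,J}^{-1}G_{J,J^c}b_{J^c},\qquad\widetilde b_{J^c}=0.$$
Then $G(b-\widetilde b)$ vanishes on $J$, and $\|\widetilde b_J-b_J\|_1\le(1-\gamma)t$. Replacing $b$ by $\widetilde b$ affects the three terms of $Q$ as follows.

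- The quadratic term drops by $(b-\widetilde b)'G(b-\widetilde b)\ge0$. The cross term is zero because $\widetilde b-b^*$ is supported in $J$.
- The linear term changes by at most $2\|\xi\|_\infty(2-\gamma)t\le(\gamma-\gamma^2/2)\kappa t$.
- The penalty drops by at least $\kappa t-\kappa(1-\gamma)t=\gamma\kappa t$.

Hence
$$Q(b)\ge Q(\widetilde b)+\tfrac12\gamma^2\kappa\,\|b_{J^c}\|_1.$$
On the vectors supported in $J$, the function $Q$ is strongly convex and has a unique minimizer $\widehat b$. The display shows that $\widehat b$ is also the unique global minimizer.

The penalty is $\kappa$-Lipschitz in each coordinate. So at $\widehat b$ every partial derivative of the smooth part is at most $\kappa$ in absolute value, which gives
$$\|G_{J,J}(\widehat b-b^*)_J\|_\infty\le\kappa/2+\|\xi\|_\infty\le\kappa.$$
Therefore $\Lambda_0\|\widehat b-b^*\|_2\le\sqrt{|J|}\,\kappa$. ∎

### B.3 Proof of Theorem 1

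We may assume $n\ge n_0$, since otherwise the empty event works with $C\ge n_0$. Work on the event where (MI), (ME) and the conclusion of Lemma B.1 hold. It has probability at least $1-C/n$, and on it $\max_j\|\xi_j\|_\infty\le\gamma\kappa/4$.

Up to an additive constant, the criterion (3) equals
$$\sum_{j=1}^M\Big((\theta_j-\theta_j^*)'G(\theta_j-\theta_j^*)-2\xi_j'\theta_j+\kappa\sum_{l\ge1}|\theta_{j,l}|\Big).$$
Lemma B.2, applied to each row, gives existence, uniqueness, (ii) and $\operatorname{supp}\widehat\theta\subset\operatorname{supp}\theta^*$. By (ii) and (MS), no true interaction is estimated as zero.

The same holds for the baselines, because $r_n<\mu_0$ for $n\ge n_0$. To see this, put $x=\kappa/\Lambda_0$, which tends to zero uniformly in $M\le n$. Some row has $d-1$ interactions larger than $r_n=\sqrt d\,x$, so $(d-1)x\le C_A$ by Assumption 2. Thus $r_n^2=dx^2\le x^2+C_Ax\to0$. ∎

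## Appendix C. Proof of the rate of convergence

Let $m=\sum_k(M+|S_k^*|)\le K(M+s^*)$ be the number of nonzero coordinates of $\theta^*=(\theta_k^*)_{k\in[K]}$. Let $\mathcal B$ be the deterministic set of parameters with the same support as $\theta^*$, with baselines in $[1/n,n]$ and nonzero interactions in $(0,n]$. For $n\ge n_0$, Assumption 2 gives $\theta^*\in\mathcal B$, and on $\mathcal E$ it gives $\theta^*\in\widehat\Theta\subset\mathcal B$.

Write $P$ for the expectation over a new pair $(\mathcal T,Y)$ with the data held fixed, and $P_n$ for the average over the second sample. Define the excess loss
$$\Delta_\theta=\|\pi_\theta-e_Y\|_2^2-\|\pi^*-e_Y\|_2^2=\langle\pi_\theta-\pi^*,\ \pi_\theta+\pi^*-2e_Y\rangle.$$
The simplex has diameter $\sqrt2$ and $\mathbb E[e_Y\mid\mathcal T]=\pi^*$, so
$$|\Delta_\theta|\le2,\qquad P\Delta_\theta=P\|\pi_\theta-\pi^*\|_2^2,\qquad P\Delta_\theta^2\le8P\Delta_\theta.\tag{4}$$

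**First step: the class weights.** By (2), $\pi_{\theta^*}$ is obtained from $\pi^*$ by reweighting with $w_k=\widehat p_k/p_k^*$. Lemma A.2 and Jensen's inequality give $\|\pi_{\theta^*}-\pi^*\|_2^2\le4\sum_k\pi_k^*(w_k-1)^2$. The two samples are independent and $P\pi_k^*=p_k^*$, so
$$\mathbb EP_n\Delta_{\theta^*}=\mathbb EP\Delta_{\theta^*}\le4\sum_k\frac{\operatorname{Var}(\widehat p_k)}{p_k^*}\le\frac{4K}n.\tag{5}$$

**Second step: rounding.** For $\theta\in\mathcal B$, round every nonzero coordinate up to a multiple of $n^{-3}$. The result $\bar\theta$ lies in a fixed grid $\bar{\mathcal B}\subset\mathcal B$ with at most $n^{4m}$ points.

Let $V$ be the sum of $V_{j,l}$ over the $m$ nonzero coordinates $(k,j,l)$, so that $PV\le Cm$. Rounding the coordinate $(k,j,l)$ raises $\lambda_{j,\theta_k}$ by at most $n^{-3}H_l$. All intensities lie in $[1/n,\infty)$, where the logarithm is $n$-Lipschitz. Hence Lemma A.1 gives, on every path,
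$$|F_{\bar\theta_k}-F_{\theta_k}|\le V/n^2\qquad(k\in[K]).$$
Now $\pi_{\bar\theta}$ is obtained from $\pi_\theta$ by reweighting with
$$w_k=\exp\big(F_{\bar\theta_k}-F_{\theta_k}-V/n^2\big)\in[1-2V/n^2,\,1].$$
By Lemma A.2, $\|\pi_{\bar\theta}-\pi_\theta\|_1\le4V/n^2$. The entries of $\pi_{\bar\theta}+\pi_\theta-2e_Y$ lie in $[-2,2]$, so $|\Delta_{\bar\theta}-\Delta_\theta|\le8V/n^2$. Therefore, for every $\theta\in\mathcal B$,
$$(P-2P_n)\Delta_\theta\le X:=\max_{\vartheta\in\bar{\mathcal B}}(P-2P_n)\Delta_\vartheta+\frac8{n^2}(P+2P_n)V.\tag{6}$$

**Third step: the finite maximum.** Condition on $\widehat p$ and fix $\vartheta\in\bar{\mathcal B}$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, (4) gives
$$Pe^{-\Delta_\vartheta/16}\le1-\frac{P\Delta_\vartheta}{16}+\frac{8P\Delta_\vartheta}{256}\le e^{-P\Delta_\vartheta/32}.$$
By independence of the paths, $\exp\big(\frac n{32}(P-2P_n)\Delta_\vartheta\big)$ has expectation at most one. Summing over the grid and applying Jensen's inequality bounds the expected maximum in (6) by $32\log|\bar{\mathcal B}|/n$. Thus
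$$\mathbb EX\le\frac{128\,m\log n}n+\frac{Cm}{n^2}.\tag{7}$$

**Fourth step: conclusion.** On $\mathcal E$, the definition of $\widehat\theta^{\rm R}$ gives $P_n\Delta_{\widehat\theta^{\rm R}}\le P_n\Delta_{\theta^*}+1/(4n)$. Together with (6), this yields
$$\mathbf 1_{\mathcal E}\,P\Delta_{\widehat\theta^{\rm R}}\le X+2P_n\Delta_{\theta^*}+\frac1{2n}.$$
This inequality also holds outside $\mathcal E$, because (6) at $\theta^*$ shows that the right side is at least $P\Delta_{\theta^*}\ge0$. Taking expectations and using (5) and (7), we obtain for $n\ge n_0$
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,P\Delta_{\widehat\theta^{\rm R}}\big]\le\frac{129\,m\log n}n.$$

It remains to make the usual plug-in comparison. Since $\widehat g$ selects a largest coordinate of $\pi_{\widehat\theta^{\rm R}}$,
$$\mathcal R(\widehat g)-\mathcal R(g^*)=P\langle\pi^*,e_{g^*}-e_{\widehat g}\rangle\le P\langle\pi^*-\pi_{\widehat\theta^{\rm R}},e_{g^*}-e_{\widehat g}\rangle\le\sqrt{2P\Delta_{\widehat\theta^{\rm R}}}.$$
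The excess risk is at most one on $\mathcal E^c$, so Jensen's inequality gives
$$\mathbb E\big[\mathcal R(\widehat g)-\mathcal R(g^*)\big]\le\sqrt{\frac{258\,m\log n}n}+\mathbb P(\mathcal E^c).$$
This proves the first assertion of Theorem 2. Under (MI), (ME) and (MS), Theorem 1 applied to each class gives $\mathbb P(\mathcal E^c)\le C/n$. Since $\sqrt{258}<17$, this term is absorbed for $n\ge n_0$. ∎

## Appendix D. An example on the signal condition

Take $K=M=2$, $p^*=(\frac12,\frac12)$, $T=1$, $h=\mathbf 1_{[0,1]}$ and all baselines equal to one. Let $A_1^*=0$, and let the only nonzero entry of $A_2^*$ be $a=\kappa/2$, in position $(1,1)$. Here $H_l(t)=N_l(t-)$ for $l\geq 1$. For large $n$ each count is dominated by a rate-one Yule process, which has geometric tails, so Assumptions 1 to 5 hold.

As $n\to\infty$, the mean of $G$ in either class tends to its Poisson value
$$\begin{pmatrix}1&1/2&1/2\\1/2&5/6&1/3\\1/2&1/3&5/6\end{pmatrix}.$$
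For $J=\{0\}$ and $J=\{0,1\}$, the incoherence norms of this matrix are $1/2$ and $4/7$. The smallest eigenvalues of the corresponding blocks are $1$ and $(11-\sqrt{37})/12>0.4$. By Chebyshev's inequality, (MI) and (ME) hold with $\gamma=\Lambda_0=1/4$ and some $C_1$. The signal condition as originally printed, $a>\Lambda_0\sqrt2\,\kappa$, holds as well.

By Lemmas B.1 and B.2, with probability tending to one no false interaction is selected. After minimizing over the baseline, the estimate of $a$ minimizes
$$v(b-a)^2-2\zeta b+\kappa|b|,$$
where $v=G_{1,1}-G_{0,1}^2\to7/12$ in probability and $\zeta=\xi_{1,1}-G_{0,1}\xi_{1,0}=o_{\mathbb P}(\kappa)$. The minimizer is zero when $|va+\zeta|\le\kappa/2$, and this has probability tending to one. So both conclusions of Theorem 1 fail if $1/\Lambda_0$ is replaced by $\Lambda_0$.

On that event, with ties broken in a fixed order, $\widehat g$ depends only on $(N_1(1),N_2(1))$. Consider the paths with counts $(2,0)$ and jump times $t_1<t_2$. On them,
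$$\pi_2^*/\pi_1^*=(1+a)e^{-a(2-t_1-t_2)}=1+a(t_1+t_2-1)+O(a^2).$$
A rule that is constant on these paths disagrees with $g^*$ either on $\{t_1+t_2<1/2\}$ or on $\{t_1+t_2>3/2\}$. Both sets have probability bounded below, and $|\pi_2^*-\pi_1^*|$ is of order $a$ on each. The expected excess risk is therefore at least $c\log^4(n)/\sqrt n$ for some $c>0$. Hence the rate of Theorem 2 needs a signal condition.
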